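# Human-Machine Bandits with Infinite Policy Spaces: The Dimension Enters the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Bordt and von Luxburg (2022) describe a machine that advises a human as a two-player contextual bandit with finite policy spaces. Their regret bounds grow like $\sqrt T$. For a single decision maker, this rate extends to every policy space of finite VC dimension. We show that for two players it does not, and we determine the correct rate. If both policy spaces realize $O(m^d)$ patterns on $m$ points, with $d\ge2$, the minimax regret is $T^{d/(d+1)}$ up to logarithmic factors. The lower bound needs only binary recommendations and actions, and either private information or opacity is enough to produce it. It holds for all algorithms, including those that leave their policy spaces or signal through their choices. We also quantify the benefit of free communication. Finally, we show that even publicly known linear policies lose the square-root rate: their regret exponent tends to $2/3$ as the dimension grows.

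## 1 Introduction

When a program advises a person, neither of them usually chooses from a short list of decision rules. For example:

1. A screening program raises an alert when a weighted sum of measurements exceeds a threshold.
2. A doctor overrules the alert when a combination of bedside findings speaks against it.
3. A vendor supplies a family of models about which the user knows only that it has limited capacity.

Bordt and von Luxburg (2022) model such situations by two cooperating learners. Each learner may see a context that the other does not (*private information*), and may be ignorant of the other's policy space (*opacity*). They analyze finite policy spaces, and name the passage to infinite spaces as a reason to seek bounds that are logarithmic in the number of policies.

Can that passage be made at the rate $\sqrt T$? There is no statistical obstacle, since a VC class has only polynomially many behaviors on $T$ contexts. We show that there is an obstacle of communication. To find a pair of policies that fit together, one player has to describe a policy space to the other. Recommendations and actions can carry this description, but every bit spoils a decision.

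Our contributions are as follows.

- For policy spaces of dimension $d\ge 2$, we prove a *lower bound* of order $T^{d/(d+1)}$, up to a logarithmic factor (Theorem 2). Neither player is restricted in any way.
- We prove a matching *upper bound* (Theorem 3). Only the smaller of the two dimensions enters the exponent.
- Both bounds extend to players who may exchange $L\le T^{d/3}$ bits for free. The minimax regret is then $\tilde\Theta(\min\{T^{d/(d+1)},\,TL^{-1/d}\})$.
- For linear policies in $\mathbb R^p$ with $p\ge17$, the minimax regret lies between $T^{2/3-2/p}$ and $O(T^{2/3}\ln T)$ (Theorem 5).

## 2 The model: Two players with rich policy spaces

### 2.1 Formal setup

We use the protocol of Bordt and von Luxburg with recommendations and actions in $\{\pm1\}$. In round $t=1,\dots,T$, a tuple $(x_t,z_t,Y_t)$ is drawn independently from an unknown distribution $\mathcal D$, where $Y_t(a)\in[0,1]$. The machine sees $x_t$ and recommends $r_t$. The human sees $z_t$ and $r_t$ and takes the action $a_t$. Both observe $a_t$ and $y_t=Y_t(a_t)$.

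The machine has a space $\Pi_1$ of policies $f(x)$, and the human has a space $\Pi_2$ of policies $g(r,z)$. We assume the usual measurability conditions. Writing $Y(f,g)=\mathbb E\,Y_t(g(f(x_t),z_t))$, the regret is
$$\operatorname{Reg}_T=T\sup_{f\in\Pi_1,\,g\in\Pi_2}Y(f,g)-\mathbb E\sum_{t=1}^Ty_t .$$
There is *no private information* if $x_t=z_t$. There is *no opacity* if both players know both policy spaces. Otherwise each knows only their own.

**Definition 1 (Dimension of a policy space).** Fix a constant $\kappa\ge8$. A class of binary functions has *dimension at most $d$* if it has at most $\kappa m^d$ distinct restrictions, called *traces*, on every set of $m\ge1$ points.

This is also known as the shatter dimension. By the Sauer–Shelah lemma, VC dimension at most $d$ implies dimension at most $d$.

We also give the players a *side channel*. In each round, after seeing their contexts and before the recommendation, they may exchange bits. Whether another bit is sent, and by whom, is determined by their shared coins and common observations. At most $L$ bits are sent during the whole game. The original model is the case $L=0$.

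Let $R_T(d_1,d_2,L)$ be the minimax regret over all distributions and all policy spaces of dimensions at most $d_1$ and $d_2$. Throughout, $d=\min\{d_1,d_2\}$ is an integer and $d\ge2$. Constants in $O(\cdot)$ may depend on $\kappa$ and the dimensions, and a tilde hides powers of $\ln T$.

### 2.2 Remarks on the assumptions

**No restriction on the players.** The players may agree on any protocol in advance, share randomness, and make choices that none of their policies suggest. In contrast, the lower bound of Bordt and von Luxburg (Theorem 3) fixes the behavior of the human. Their supplement asks whether implicit communication would make a difference.

**Why this freedom matters.** It is not enough to show that the best pair of policies is hard to identify. The players might reach the same reward with rules from outside their policy spaces. A lower bound has to exclude this too.

**Explanations.** The side channel covers explanations of single cases, descriptions of a policy space, and instructions about which policy to use.

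## 3 Two points of comparison

Without private information and opacity, the human can evaluate every joint policy herself. The joint policies form a VC class, so the algorithm of Beygelzimer et al. (2011) has regret $\tilde O(\sqrt T)$.

With private information and opacity, one can run the P2-EXP4 algorithm of Bordt and von Luxburg on $\varepsilon$-covers of the policy spaces. This gives $\tilde O(\varepsilon T+\sqrt{T\varepsilon^{-d_1}})$, which is $\tilde O(T^{(d_1+1)/(d_1+2)})$ for the best $\varepsilon$. However, this approach treats the machine's policies as unrelated arms, and one might hope that a better protocol removes the dimension from the exponent. The next section rules this out.

## 4 A lower bound for all algorithms

**Theorem 2 (Lower bound in the dimension).** *There is a universal constant $c>0$ such that, for every $d\ge2$, all $T\ge T_0(d)$ and all $0\le L\le T^{d/2}$,*
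$$R_T(d,d,L)\ \ge\ c\,\min\left\{\frac{T^{d/(d+1)}}{(\ln T)^{1/(d+1)}},\ \frac{T}{L^{1/d}}\right\}.$$
*The bound holds on instances without private information, and also on instances without opacity. In both cases the policy spaces have VC dimension at most $d+3$.*

The proofs of all theorems are in the Supplement. This one has three ingredients.

First, there is a useful default: the machine reports a sign that is usually the correct action, and the human follows it. Players who keep most of this reward must behave predictably. The entropy of their conversation is therefore bounded by their regret, up to a logarithm.

Second, each player has $q^d$ further policies, each of which reverses the default on a random $1/q$ fraction of the contexts. Such a class has dimension $d$, although its members are drawn independently. Telling the other player about one policy says nothing about the rest.

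Third, one hidden pair of these policies fits together and gains order $1/q$ per round. Neither player can see this alone. The team must either exchange order $q^d$ bits or forgo order $T/q$ reward. These costs balance at $q\approx T^{1/(d+1)}$.

**Remark 1.** For $d\ge3$, a polylogarithmic number of free bits in *every* round still leaves a regret of $\tilde\Omega(T^{1-1/d})$. Our opaque instances have polynomially many policies, so this also covers a human who tells the machine which policy to use.

## 5 A matching strategy: Describing a policy space from coarse to fine

The player with the smaller dimension is the *sender*, and the other is the *receiver*.

> **Algorithm Explore–Describe–Commit**
>
> 1. For $\lceil T^{2/3}\rceil$ rounds, the human acts uniformly at random.
> 2. The sender covers its policy space on this sample at scales $1,\frac12,\frac14,\dots,\varepsilon$. Each element of a cover gets a nearby parent in the preceding cover.
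> 3. For each element, the sender transmits random positions at which it differs from its parent.
> 4. The receiver estimates the reward of all pairs, selects the best, and tells the sender which element to use.
> 5. Both players follow the selected pair until the end.

Sending all values of all elements of the finest cover would be too expensive. Step 3 uses the fact that the differences are small at the scales where there are many of them. The whole description takes $\tilde O(\varepsilon^{-d})$ bits.

**Theorem 3 (Upper bound in the smaller dimension).** *For $0\le L\le T^{d/2}$,*
$$R_T(d_1,d_2,L)=O\left(\min\left\{T^{d/(d+1)},\ \frac{T}{L^{1/d}}\right\}(\ln T)^{5/d}+T^{2/3}\sqrt{\ln T}\right).$$

Theorems 2 and 3 together give the following.

**Corollary 4 (Minimax regret).** *For $0\le L\le T^{d/3}$,*
$$R_T(d_1,d_2,L)=\tilde\Theta\big(\min\{T^{d/(d+1)},\,TL^{-1/d}\}\big).$$
*For $L=0$ and policy spaces of VC dimension at most $v$, where $v\ge5$, the minimax regret lies between $\tilde\Omega(T^{1-1/(v-2)})$ and $\tilde O(T^{1-1/(v+1)})$.*

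In particular, no exponent below $1$ holds for all VC classes.

## 6 Are linear policies easier?

The policy spaces in Theorem 2 are random and have no short description. Now consider the opposite situation. Let contexts lie in $\mathbb R^p$, let $L=0$, and let both players know that
$$\Pi_1=\{x\mapsto\operatorname{sgn}\langle w,x\rangle: w\in\mathbb R^p\},\qquad \Pi_2=\{(r,z)\mapsto r\operatorname{sgn}\langle w,z\rangle: w\in\mathbb R^p\},$$
where $\operatorname{sgn}0=1$. The machine uses a linear classifier, and the human uses another one to decide when to overrule it. Write $R_T^{\rm lin}(p)$ for the minimax regret.

**Theorem 5 (Regret of linear policies).** *For every fixed $p\ge17$ and all sufficiently large $T$,*
$$T^{2/3-2/p}\ \le\ R_T^{\rm lin}(p)\ \le\ O(T^{2/3}\ln T).$$

The upper bound holds because the behavior of all linear classifiers on $n$ points can be described with $O(n\ln n)$ bits. For the lower bound, we hide a weak correlation between the two contexts in one of many directions. Testing directions one at a time is free but slow, and describing past contexts is faster but costs reward.

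## 7 Related Literature

The closest work is Bordt and von Luxburg (2022). Besides the model, we take from it the idea of simulating private contexts by random policies on a large shared context space. Ananthakrishnan et al. (2026) obtain $\tilde O(\sqrt T)$ approximate regret in assistance games with finitely many states, using actions as signals. Such signalling is also familiar from multi-player bandits (Boursier and Perchet, 2019). Corvelo Benz et al. (2026) obtain $\tilde O(\sqrt T)$ regret for a human who learns thresholds on the output of a fixed machine. Collina et al. (2025) let two parties with different features converse about each prediction. We are not aware of earlier minimax rates for two players who both learn in general VC classes.

The communication cost of learning VC classes has been studied when the *examples* are divided between the parties (Balcan et al., 2012; Kane et al., 2019). Here the features and the policies are divided. Hu et al. (2026) show that a context can be encoded in $O(\log(1/\varepsilon))$ bits so that every member of a VC class can be evaluated with error $\varepsilon$. Their code depends on the class and on the distribution of contexts. Remark 1 shows that such short explanations are not enough when the players must first establish the code.

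Several of our tools are known. The information argument for Theorem 2 follows the direct-sum method for set disjointness (Bar-Yossef et al., 2004). Hatami and Hatami (2022) used sparse random graphs as objects that are locally simple but hard to describe. Theorem 3 combines chaining (Dudley, 1978) with random sampling. Theorem 5 uses the counting of order types (Goodman and Pollack, 1986) and an inequality of Hadar et al. (2019).

## 8 Discussion

**Capacity is not enough.** For one decision maker, all VC classes admit the same regret exponent. For a team, it also matters how hard a policy space is to describe. Linear and random classes of equal dimension have exponents that tend to $2/3$ and to $1$, respectively.

**The value of explanations.** In the range of Corollary 4, free communication improves the rate only once it exceeds $T^{d/(d+1)}$ bits. From there on, halving the regret takes about $2^d$ times as many bits.

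**What remains open.** Our exponent is exact for the dimension of Definition 1. In terms of VC dimension, the bounds differ by a shift of three. We have not determined the logarithmic factors, the case $d=1$, or the exponent for linear policies at a fixed $p$.

## References

- N. Ananthakrishnan, M. Bedaywi, M. I. Jordan, S. Russell, and N. Haghtalab. Provably optimal learning algorithms for assistance games. arXiv:2607.08012, 2026.
- M.-F. Balcan, A. Blum, S. Fine, and Y. Mansour. Distributed learning, communication complexity and privacy. *COLT*, 2012.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.
- A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandit algorithms with supervised learning guarantees. *AISTATS*, 2011.
- A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. Ziegler. *Oriented Matroids*. Cambridge University Press, 1999.
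- S. Bordt and U. von Luxburg. A bandit model for human-machine decision making with private information and opacity. *AISTATS*, 2022. arXiv:2007.04800.
- E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
- N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth, and M. Shi. Collaborative prediction: Tractable information aggregation via agreement. arXiv:2504.06075, 2025.
- N. Corvelo Benz, E. Straitouri, and M. Gomez-Rodriguez. Learning to decide with AI assistance under human-alignment. arXiv:2605.12646, 2026.
- R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.
- J. E. Goodman and R. Pollack. Upper bounds for configurations and polytopes in $\mathbb R^d$. *Discrete Comput. Geom.*, 1986.
- U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019. arXiv:1901.09100.
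- H. Hatami and P. Hatami. The implicit graph conjecture is false. *FOCS*, 2022.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- L. Hu, A. Jayant, P. Li, P. Okoroafor, and A. Shetty. Communication complexity of universal features. arXiv:2610.27402, 2026.
- D. Kane, R. Livni, S. Moran, and A. Yehudayoff. On communication complexity of classification problems. *COLT*, 2019.
- J. Matoušek. *Geometric Discrepancy*. Springer, 1999.
- J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

---

# Supplement

## A Proofs

Entropy and information are measured in nats. We write $\omega$ for all coins of both players, so that their algorithms are deterministic given $\omega$. We use the *rectangle property*: the inputs on which a deterministic two-party protocol produces a given transcript form a product set. In particular, independent inputs remain independent given the transcript.

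### A.1 Two lemmas

The first lemma says that players who reliably convey a sign must follow a predictable convention.

**Lemma 6 (Conventions).** *Let $\xi,r$ be random signs, where $\xi$ takes each value with probability at least $1/4$. Let $G:\{\pm1\}\to\{\pm1\}$ be a random map independent of $(\xi,r)$, and let $\eta=\mathbb P(G(r)\ne\xi)$. Then there is a fixed sign $\sigma$ such that*
$$\mathbb P(r\ne\sigma\xi)+\mathbb P(G\ne\sigma\cdot\mathrm{id})\le16\eta .$$

*Proof.* The claim is trivial for $\eta\ge1/8$, so let $\eta<1/8$. By independence, some fixed map recovers $\xi$ from $r$ with error at most $\eta$. Constant maps have error at least $1/4$, so this map is $\sigma\cdot\mathrm{id}$ for some sign $\sigma$. Thus $\mathbb P(r\ne\sigma\xi)\le\eta$.

For each sign $b$, the event $\{\xi=b,\ r=\sigma b\}$ then has probability at least $1/8$. Every map other than $\sigma\cdot\mathrm{id}$ errs on one of these two events. Hence $\mathbb P(G\ne\sigma\cdot\mathrm{id})\le8\eta$. ∎

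**Lemma 7 (Sparse random classes).** *Let $d\ge2$, let $q\ge q_0(d)$ be an integer, and put $N=q^d$ and $Q=q^{2d+3}$. Let $S_0=\emptyset$, and form $S_1,\dots,S_N\subseteq[Q]$ by including each point in each set independently with probability $1/q$. With probability at least $1-3q^{-3}$, this family has at most $8m^d$ traces on every set of $m$ points, for all $m\ge1$, and has VC dimension at most $d+3$.*

*Proof.* On $m$ points there are at most $m^d+1$ traces of size at most $d$. For $m\ge q$ there are at most $N+1\le m^d+1$ traces altogether. It remains to count the traces of size greater than $d$ when $d+1\le m<q$.

Fix $m$ points. The number $Z$ of sets that contain more than $d$ of them is binomial, with
$$\mathbb EZ\le N\binom m{d+1}q^{-(d+1)}\le\frac{m^{d+1}}{6q}.$$
The bound $\mathbb P(Z\ge k)\le(e\,\mathbb EZ/k)^k$ gives
$$\mathbb P(Z\ge6m^d)\le(m/2q)^{6m^d}\le q^{-(2d+4)m}.$$
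For $m\le\sqrt q$, the last step follows from $3m^{d-1}\ge3(d+1)\ge2d+4$. For $m>\sqrt q$, it follows from $2^{-6\sqrt q}\le q^{-(2d+4)}$. A union bound over at most $Q^m$ point sets for each $m$ leaves a failure probability of at most $\sum_{m\ge3}q^{-m}\le2q^{-3}$.

Now let $v=d+4$. If a fixed set of $v$ points is shattered, its subsets $E$ with $|E|>d$ are contained in pairwise different sets $S_j$. This has probability at most
$$\prod_E Nq^{-|E|}=q^{-\binom v3-2\binom v2-3v-4}.$$
Multiplying by $Q^v=q^{v(2v-5)}$ gives $q^{-4-v(v^2-9v+44)/6}\le q^{-4}$. ∎

### A.2 Proof of Theorem 2

Let $q$ be the smallest integer with
$$q^d\ge96L\qquad\text{and}\qquad q^{d+1}\ge16\,T\ln(3T),\tag{1}$$
and put $N=q^d$ and $Q=q^{2d+3}$. Since $L\le T^{d/2}$, both $q$ and $T/q$ tend to infinity with $T$, uniformly in $L$. It suffices to show that every algorithm has regret at least $T/(200q)$ on some instance.

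#### A.2.1 Instances without private information

**The instances.** We draw a table with $Q$ independent rows. Row $x$ consists of signs $\xi(x)$, $s(x)$ and $U_j(x),V_j(x)$ for $j\in[N]$. Under $\mathbb P_0$ all of them are independent, with
$$\mathbb P_0(\xi=1)=\tfrac12,\qquad\mathbb P_0(s=1)=\tfrac34,\qquad\mathbb P_0(U_j=-1)=\mathbb P_0(V_j=-1)=\tfrac1q .$$
Under $\mathbb P_i$, for $i\in[N]$, we draw the table in the same way and then overwrite $V_i(x)$ by $U_i(x)$ in every row with $s(x)=1$.

Given the table, the context $x_t=z_t$ is uniform on $[Q]$. The action $\xi(x_t)s(x_t)$ earns $1$ and the other action earns $0$. With $U_0=V_0=1$, the policies are
$$f_j(x)=\xi(x)U_j(x),\qquad g_j(r,x)=rV_j(x),\qquad j=0,\dots,N.$$
We give the machine all of $(\xi,U)$ and the human all of $V$. This is at least as much information as their policy spaces.

Call a player's part of the table *admissible* if the sets $\{U_j=-1\}$, respectively $\{V_j=-1\}$, satisfy the conclusion of Lemma 7. Multiplication by $\xi(x)$ or by $r$ does not increase the number of traces, so admissible parts give policy spaces as in the theorem. Under every $\mathbb P_i$, both parts are admissible with probability at least $1-6q^{-3}$. Extend each player's algorithm arbitrarily to inadmissible parts.

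**Step 1: Regret.** Write $\xi_t=\xi(x_t)$ and $s_t=s(x_t)$. Let $\rho_i$ be the expected total reward of $(f_i,g_i)$ minus that of the players under $\mathbb P_i$, averaged also over the table. Let
$$D=\#\{t:a_t\ne\xi_t\},\qquad B_i=\#\{t:U_i(x_t)\ne V_i(x_t)\}.$$
The expected number of rounds that repeat an earlier context is at most $T^2/(2Q)\le1/2$. In any other round, condition on $\omega$, on $(\xi,U,V)$, on $x_t$ and on the past. This determines $a_t$.

Under $\mathbb P_0$, we have $s_t=1$ with conditional probability $3/4$. Playing $-\xi_t$ therefore loses $1/2$ against $(f_0,g_0)$.

Under $\mathbb P_i$, we have $s_t=-1$ with certainty if $U_i(x_t)\ne V_i(x_t)$. Otherwise $s_t=1$ with conditional probability at least $3/4$. Thus $(f_i,g_i)$ plays the better action in both cases, and in the first case playing $\xi_t$ loses $1$.

Allowing for the repeated contexts, we obtain
$$\rho_0\ge\tfrac12\mathbb E_0D-1,\qquad\rho_i\ge\mathbb E_i(B_i-D)_+-1.\tag{2}$$
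If $\mathbb E_0D>T/(64q)$, then $\rho_0\ge T/(128q)-1$. In Steps 2 to 4 we assume that $\mathbb E_0D\le T/(64q)$.

**Step 2: The conversation has low entropy.** Let $M$ be the transcript of all side bits, recommendations and actions. Let $W$ consist of $\omega$, all contexts, and the full columns $\xi$ and $s$. We claim that under $\mathbb P_0$,
$$H(M\mid W)\le N/16.\tag{3}$$

Let $\mathcal H_t$ consist of $\omega$ together with the contexts, the values $\xi_u,s_u$ and the transcript of all rounds $u<t$. It determines the past rewards. It also determines whether round $t$ is *silent*, meaning that no side bit is sent in it.

Regard the revealed values $\xi_u$ as messages of the machine. By the rectangle property, $(\xi,U)$ and $V$ are independent given $(\mathcal H_t,x_t)$. In a silent round, $(\xi_t,r_t)$ is therefore conditionally independent of the human's response map $r\mapsto a_t$.

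To apply Lemma 6, we check that $\xi_t$ is usually still balanced. Given $\omega$ and the past contexts, $\mathcal H_t$ takes at most $2^{4T+L}$ values. As the entries of $\xi$ are independent,
$$\sum_{x\in[Q]}I(\xi(x);\mathcal H_t)\le4T+L .$$
By Pinsker's inequality, a sign that takes some value with probability below $1/4$ has divergence at least $1/8$ from the uniform distribution. Since $x_t$ is uniform and independent of $\mathcal H_t$ and the table, the expected number of rounds in which $\xi_t$ is this unbalanced given $(\mathcal H_t,x_t)$ is at most
$$8T(4T+L)/Q\le40/q\le1.$$

In all other silent rounds, Lemma 6 provides a sign $\sigma_t$ that depends only on $(\mathcal H_t,x_t)$. In the unbalanced rounds put $\sigma_t=1$. Say that a silent round *deviates* if $(r_t,a_t)\ne(\sigma_t\xi_t,\xi_t)$. The expected number of deviating rounds is at most
$$16\,\mathbb E_0D+1\le T/(4q)+1.$$

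Given $W$, define a distribution on transcripts step by step:

- Each value of a side bit has probability $1/2$.
- In the at most $L$ rounds that are not silent, each value of $(r_t,a_t)$ has probability $1/4$.
- In a silent round, $(\sigma_t\xi_t,\xi_t)$ has probability $1-1/T$, and each other value has probability $1/(3T)$.

Entropy is at most cross-entropy, and $-T\ln(1-1/T)\le2$. Hence
$$H(M\mid W)\le3L+\Big(\frac T{4q}+1\Big)\ln(3T)+2\le3L+\frac T{2q}\ln(3T).$$
By (1), this proves (3).

**Step 3: Low entropy hides the good pair.** The law of $W$ is the same under all $\mathbb P_i$. Fix $W=w$ and a transcript $m$ with $\mathbb P_0(m\mid w)>0$. Rewards are functions of $w$ and the actions, so $\{M=m\}$ is a rectangle $\{U\in\mathcal A,\ V\in\mathcal B\}$.

Let $\phi_i$ be the density of the column $U_i$ given $U\in\mathcal A$, relative to its unconditioned law. Let $K_i$ be the Kullback–Leibler divergence between these two laws. Define $\psi_i$ and $K_i'$ in the same way for $V_i$ given $V\in\mathcal B$. Under $\mathbb P_i$, only the columns $U_i$ and $V_i$ are dependent, and their marginal laws are unchanged. Therefore
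$$\frac{\mathbb P_i(m\mid w)}{\mathbb P_0(m\mid w)}=\mathbb E_i\big[\phi_i(U_i)\psi_i(V_i)\mid w\big].$$
For $\phi,\psi\ge0$ we have $\phi\psi\ge1-(1-\phi)_+-(1-\psi)_+$. Pinsker's inequality then gives
$$1-\frac{\mathbb P_i(m\mid w)}{\mathbb P_0(m\mid w)}\le\sqrt{K_i/2}+\sqrt{K_i'/2}\le\sqrt{K_i+K_i'} .$$
Since the columns of $U$ are independent, and so are those of $V$,
$$\sum_{i=1}^N(K_i+K_i')\le\ln\frac1{\mathbb P_0(U\in\mathcal A)}+\ln\frac1{\mathbb P_0(V\in\mathcal B)}=\ln\frac1{\mathbb P_0(m\mid w)} .$$
Take positive parts, average over $i$ and over $(w,m)\sim\mathbb P_0$, and apply Jensen's inequality. For the laws of $(W,M)$, this yields
$$\frac1N\sum_{i=1}^N\operatorname{TV}(\mathbb P_0,\mathbb P_i)\le\sqrt{H(M\mid W)/N}\le\frac14 .$$

**Step 4: Conclusion.** Fix an $i$ for which this distance is at most $1/4$. By Markov's inequality, $\mathbb P_0(D\le T/(8q))\ge7/8$. As $D$ is a function of $(W,M)$, it follows that $\mathbb P_i(D\le T/(8q))\ge5/8$.

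With probability at least $1-1/q$, no context repeats. On this event, $B_i$ is binomial under $\mathbb P_i$ with mean $T(1-1/q)/(2q)$. Hence $\mathbb P_i(B_i\ge T/(4q))\ge7/8$ for large $T$. With probability at least $1/2$ we thus have $B_i-D\ge T/(8q)$, and (2) gives $\rho_i\ge T/(16q)-1$.

In either case of Step 1, some $i\in\{0,\dots,N\}$ has $\rho_i\ge T/(128q)-1$. Inadmissible tables contribute at most $6T/q^3$ to $\rho_i$. For large $T$, some admissible table therefore has regret at least $T/(200q)$. ∎

#### A.2.2 Instances without opacity

Let the machine's context be $(\tau,x)$, where $\tau=(\xi,U)$ is an admissible part of a table and $x\in[Q]$. For every admissible $\tau'$ and every $j$, define
$$f_{\tau',j}(\tau,x)=\begin{cases}\xi(x)U_j(x)&\text{if }\tau=\tau',\\ \xi(x)&\text{otherwise.}\end{cases}$$
Define the human's contexts and policies analogously, with values $rV_j(x)$ and $r$. These policy spaces do not depend on the table that was drawn, and both players may know them.

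If $m$ points split into groups of sizes $m_\tau$ according to $\tau$, the number of traces is at most $\sum_\tau8m_\tau^d\le8m^d$. A shattered set lies within one group, because some policy must reverse the default on all of its points. The VC dimension is therefore at most $d+3$.

For an admissible table, let $\mathcal D$ give each player their own part together with a common uniform row. Keep the rewards as before. The players have the same information as in A.2.1, and the pair $(f_i,g_i)$ is still available. The same lower bound follows. ∎

### A.3 Proof of Theorem 3

We use the packing lemma (Haussler, 1995; in this form, Matoušek, 1999, Section 5.3). It states that if $\mathcal U\subseteq\{0,1\}^\ell$ has dimension at most $d$, then every subset with pairwise Hamming distances greater than $\delta\ell$ has size $O(\delta^{-d})$.

**Lemma 8 (Describing a class).** *Let $\mathcal U\subseteq\{0,1\}^\ell$ have dimension at most $d$, where $d\ge2$. Let $\mathcal W\subseteq[0,1]^\ell$ and $\varepsilon\in(0,1)$, with $\ell$, $|\mathcal W|$ and $1/\varepsilon$ bounded by a fixed polynomial in $T$. Without knowing $\mathcal W$, a sender can choose $u_1,\dots,u_J\in\mathcal U$, with $J=O(\varepsilon^{-d})$, and a random message of $O(\varepsilon^{-d}\ln^5T)$ bits, such that:*

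1. *Every $u\in\mathcal U$ is within Hamming distance $\varepsilon\ell$ of some $u_j$.*
2. *The message determines vectors $\tilde u_1,\dots,\tilde u_J$ that, with probability at least $1-1/T$, satisfy $|\langle\tilde u_j-u_j,w\rangle|\le\varepsilon\ell$ for all $j$ and all $w\in\mathcal W$.*

*Proof.* Let $K=\lceil\log_2(1/\varepsilon)\rceil$. For $k=0,\dots,K$, let $\mathcal C_k\subseteq\mathcal U$ be a maximal subset with pairwise distances greater than $2^{-k}\ell$. It covers $\mathcal U$ at that radius and has size $O(2^{kd})$. Let $u_1,\dots,u_J$ enumerate $\mathcal C_K$, and put $\mathcal C_{-1}=\{0\}$.

Each $u\in\mathcal C_k$ has a parent $u'\in\mathcal C_{k-1}$ for which $e=u-u'$ has $h\le2^{1-k}\ell$ nonzero entries. The sender transmits the index of the parent and the number $h$. If $h>0$, it also transmits
$$m_k=\big\lceil C(K+1)^24^{-k}\varepsilon^{-2}\ln T\big\rceil$$
independent uniform positions from the support of $e$, with their signs. Let $\tilde e$ be $h/m_k$ times the sum of the corresponding signed unit vectors.

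For fixed $w$, the quantity $\langle\tilde e,w\rangle/\ell$ is an average of $m_k$ independent variables. Each is bounded by $2^{1-k}$ in absolute value and has mean $\langle e,w\rangle/\ell$. By Hoeffding's inequality, the error exceeds $\varepsilon/(K+1)$ with probability at most $2T^{-C/8}$. For large $C$, a union bound covers all levels, elements and $w\in\mathcal W$. Summing the vectors $\tilde e$ along the chain of ancestors of $u_j$ gives $\tilde u_j$ and property 2.

Since $4^{-k}\varepsilon^{-2}\ge1/4$ and $d\ge2$, the length of the message is
$$O\Big(\sum_{k\le K}2^{kd}m_k\ln T\Big)=O\Big(\varepsilon^{-2}\ln^4T\sum_{k\le K}2^{k(d-2)}\Big)=O(\varepsilon^{-d}\ln^5T).\qquad∎$$

*Proof of the theorem.* After $n=\lceil T^{2/3}\rceil$ rounds of uniform actions, define the unbiased estimate
$$\hat Y(f,g)=\frac2n\sum_{t=1}^n\sum_{r\in\{\pm1\}}y_t\,\mathbf 1\{f(x_t)=r\}\,\mathbf 1\{g(r,z_t)=a_t\}.$$
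The joint policies have at most $\kappa^2n^{d_1+d_2}$ traces on $n$ rounds. Symmetrization and the maximal inequality for finite classes give
$$\mathbb E\sup_{f,g}|\hat Y(f,g)-Y(f,g)|=O\big(\sqrt{\ln n/n}\big).\tag{4}$$

Index $\ell=2n$ coordinates by the pairs $(t,r)$. The machine knows the vectors $(\mathbf 1\{f(x_t)=r\})_{t,r}$, and the human knows the vectors $(\mathbf 1\{g(r,z_t)=a_t\})_{t,r}$. These families have dimensions at most $d_1$ and $d_2$. Let $\mathcal U$ be the sender's family. Let $\mathcal W$ be the receiver's family with coordinate $(t,r)$ multiplied by $y_t$. Then $\hat Y=4\langle u,w\rangle/\ell$.

The sender transmits the message of Lemma 8. The receiver maximizes $\langle\tilde u_j,w\rangle$ over $j$ and $w$, and returns $j$. With probability at least $1-1/T$, the corresponding pair of policies maximizes $\hat Y$ up to $12\varepsilon$.

Put $\Lambda=T^{d/(d+1)}$ and $\varepsilon=C'(\ln^5T/\max\{L,\Lambda\})^{1/d}$. For a large constant $C'$, the two messages, padded to fixed lengths, have at most $\max\{L,\Lambda\}$ bits in total. If $L\ge\Lambda$, they are sent over the side channel. Otherwise the machine sends bits as recommendations and the human sends bits as actions. This takes at most $\Lambda=O(\varepsilon T)$ rounds. By (4), the total regret is
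$$O\big(n+\varepsilon T+T\sqrt{\ln n/n}\big),$$
which is the stated bound. ∎

### A.4 Proof of Theorem 5

#### A.4.1 Upper bound

Explore for $n=\lceil T^{2/3}\rceil$ rounds as above. Write $x_1,\dots,x_n$ in coordinates of their span, which has some dimension $k\le p$. The signs of all $k\times k$ determinants of these vectors determine the set of traces of linear classifiers on them. This is the fact that a chirotope determines its oriented matroid (Björner et al., 1999, Chapter 3).

A family of $m$ polynomials of degree at most $k$ in $\nu\le m$ variables has at most $(50km/\nu)^\nu$ sign patterns in $\{-,0,+\}^m$ (Matoušek, 2002, Theorem 6.2.1). We apply this with $m=n^k$ and $\nu=kn$. It follows that the machine can transmit its set of traces with $O(n\ln n)$ recommendations.

The human maximizes $\hat Y$ exactly and returns the machine's trace with $n$ actions. By (4), committing to this pair gives regret $O(T^{2/3}\ln T)$. ∎

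#### A.4.2 Lower bound

We use the following result of Hadar et al. (2019, inequality (10) of the arXiv version). Let $(X_t,X_t')$ be independent pairs of uniform signs with correlation $\theta$. One party holds $X$ and the other holds $X'$. The transcript $M$ of any interactive protocol with private coins satisfies
$$\operatorname{KL}(P_M^\theta\,\|\,P_M^0)\le\theta^2\,I(M;X,X'),\tag{5}$$
where the information is computed under correlation $\theta$.

**Parameters.** Put
$$q=\lceil T^{1/(2p)}\rceil,\quad N=q^{p-2},\quad\gamma=\frac1{2pq},\quad\theta=\Big(\frac{\gamma^4}{2^{15}\,T\ln(3T)}\Big)^{1/3},\quad k=80\theta T .$$
Then $\theta\gamma^2$ is of order $T^{-1/3-5/(3p)}(\ln T)^{-1/3}$, while $N\ge T^{1/2-1/p}$. For $p\ge17$ and large $T$, it follows that
$$N\theta\gamma^2\ge1,\qquad 120\,\theta\le\gamma^2/16,\qquad k\ge4,\qquad\theta\gamma^2T/8\ge T^{2/3-2/p}.$$
We show that every algorithm has regret at least $\theta\gamma^2T/8$ on one of $N+1$ instances.

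**The instances.** Let $w_1,\dots,w_N$ enumerate $\{1\}\times[q]^{p-2}$. For $u$ uniform on $[0,1]^{p-1}$, let $\chi_i(u)=1$ if the fractional part of $\langle w_i,u\rangle$ is below $1/2$, and $\chi_i(u)=-1$ otherwise. Any two of the integer vectors $w_i$ are linearly independent, so the corresponding fractional parts are independent and uniform. Hence the $\chi_i$ have mean zero and are orthonormal.

Some interval $[b,b+\frac12)$ with $2b\in\mathbb Z$ contains $\langle w_i,u\rangle$ with probability at least $\gamma$, and $\chi_i$ is constant on this event. The indicator of the event is half the difference of two threshold functions. Hence some $h_i(u)=\operatorname{sgn}(\langle w_i,u\rangle-b_i)$ has $|\mathbb E\chi_ih_i|\ge\gamma$.

In each round, $\xi_t$ is an independent uniform sign, and the contexts are $x_t=\xi_t\cdot(u_t,1)$ and $z_t=(v_t,1)$. The action $\xi_ts_t$ earns $1$ and the other action earns $0$. Each round has one of two equally likely types, which the players do not see.

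- In a *check round*, $u_t=v_t$ is uniform and $s_t=1$.
- In a *data round*, $u_t$ and $v_t$ are independent and uniform. The sign $s_t$ has conditional mean $0$ under $\mathbb P_0$, and $\theta\chi_i(u_t)\chi_i(v_t)$ under $\mathbb P_i$.

A pair of linear policies plays $\xi_th_i(u_t)h_i(v_t)$ almost surely. Its mean reward is $3/4$ under $\mathbb P_0$ and at least $3/4+\theta\gamma^2/4$ under $\mathbb P_i$. We may assume that the regret under $\mathbb P_0$ is at most $\theta\gamma^2T/8$.

**Step 1: Conventions.** Let $o_t$ consist of the type of round $t$, the signs $\xi_t$ and $s_t$, and, in a check round, the point $u_t$. Let $\mathcal H_t$ consist of $\omega$ and of $(o_\tau,r_\tau,a_\tau)$ for all $\tau<t$. Under $\mathbb P_0$, the past contexts of the two players are independent given $\mathcal H_t$, by the rectangle property.

Let $\eta_t(u)$ be the $\mathbb P_0$-probability, given $\mathcal H_t$, that the players choose the wrong action if round $t$ is a check round with point $u$. The regret under $\mathbb P_0$ is at least $\frac12\sum_t\mathbb E_0\eta_t(u_t)$. Applying Lemma 6 for each $u$ gives a sign-valued function $\sigma_t(u)$ determined by $\mathcal H_t$. We use these same functions of the history under every $\mathbb P_i$.

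Define
$$\alpha_t=\sigma_t(u_t),\quad\beta_t=\sigma_t(v_t),\quad e_t=\mathbf 1\{r_t\ne\alpha_t\xi_t\},\quad e_t'=\mathbf 1\{a_t\ne\beta_tr_t\}.$$
Round $t$ *deviates* if $e_t+e_t'>0$. Each of $u_t$ and $v_t$ is uniform and independent of the past. The expected number of deviating rounds under $\mathbb P_0$ is therefore at most
$$16\sum_t\mathbb E_0\eta_t(u_t)\le4\theta\gamma^2T.$$

**Step 2: A neglected direction.** Let $c_{t,i}$ be the squared correlation coefficient of $\sigma_t(u)$ and $\chi_i(u)$ for uniform $u$. Set it to zero if $\sigma_t$ is almost surely constant. Bessel's inequality gives $\sum_ic_{t,i}\le1$. We can thus fix an $i$ with
$$\mathbb E_0\sum_tc_{t,i}\le T/N\le\theta\gamma^2T.$$

Call round $t$ *live* if $\sum_{\tau\le t}c_{\tau,i}\le k$ and at most $k$ earlier rounds deviate. This is determined before round $t$, and the live rounds form an initial segment. Let $E$ be the event that some round is not live. By Markov's inequality,
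$$\mathbb P_0(E)\le5\theta\gamma^2T/k=\gamma^2/16.$$

**Step 3: The direction stays neglected under $\mathbb P_i$.** Let $W=(\omega,o_1,\dots,o_T)$. It has the same law under $\mathbb P_0$ and $\mathbb P_i$. For the data rounds, put $X_t=\chi_i(u_t)$ and $X_t'=s_t\chi_i(v_t)$. Given $W$, these are independent pairs of uniform signs, with correlation $0$ under $\mathbb P_0$ and $\theta$ under $\mathbb P_i$. Under both laws, the machine can generate $u_t$ from $X_t$ with private coins, and the human can generate $v_t$ from $X_t'$.

Let $M$ list $(\alpha_t,\beta_t,e_t,e_t')$, in this order, for all live rounds. Given $W$, these bits determine the recommendations, actions and rewards of those rounds. They also determine whether the next round is live. Hence $M$ is the transcript of a protocol on $(X,X')$, and $E$ is a function of $(W,M)$.

We bound $I(M;X,X'\mid W)$ under $\mathbb P_i$ by the chain rule.

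- In a live check round, $\alpha_t$ and $\beta_t$ are determined by $W$ and the earlier transcript.
- In a live data round, condition on $W$ and the earlier transcript. Given $(X,X')$, the signs $\alpha_t$ and $\beta_t$ are independent, with laws that depend only on $X_t$ and $X_t'$, respectively. Their contribution is therefore at most $I(\alpha_t;X_t)+I(\beta_t;X_t')$. Mutual information is at most $\chi^2$-information, which for two signs is the squared correlation coefficient. The contribution is thus at most $2c_{t,i}$.
- At most $k+1$ live rounds deviate. By the cross-entropy bound used for (3), the pairs $(e_t,e_t')$ contribute at most $(k+1)\ln(3T)+2$ in total.

For large $T$, this gives
$$I(M;X,X'\mid W)\le2k+(k+1)\ln(3T)+2\le2k\ln(3T).$$
Applying (5) conditionally on $W$, and then Pinsker's inequality, yields
$$\mathbb P_i(E)\le\mathbb P_0(E)+\sqrt{\theta^2k\ln(3T)}\le\gamma^2/8 .$$

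**Step 4: Regret.** Check rounds earn at most $1$, so
$$\mathbb E_i\sum_ty_t\le\frac{3T}4+\frac\theta2\,\mathbb E_i\sum_{\text{data rounds }t}a_t\xi_t\,\chi_i(u_t)\chi_i(v_t).$$
Rounds that are not live contribute at most $T\,\mathbb P_i(E)\le\gamma^2T/8$ to the last expectation.

In a round that does not deviate, $a_t\xi_t=\alpha_t\beta_t$. Replacing $a_t\xi_t$ by $\alpha_t\beta_t$ in all live rounds therefore changes the sum by at most $2(k+1)$. After this replacement, the term of a live data round has conditional mean $(\mathbb E_u\sigma_t\chi_i)^2\le c_{t,i}$. A round is a data round with probability $1/2$, so the live rounds contribute at most $k/2+2(k+1)\le3k$.

The regret under $\mathbb P_i$ is consequently at least
$$\frac{\theta\gamma^2T}4-\frac\theta2\Big(3k+\frac{\gamma^2T}8\Big)=\theta T\Big(\frac{3\gamma^2}{16}-120\,\theta\Big)\ge\frac{\theta\gamma^2T}8 .\qquad∎$$
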